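# Decoding Without the Key: Ciphertext-Only Attacks on Compressed Sensing with Shift-Register Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sensor that draws its antipodal encoding matrices from a shift register appears to encrypt at no cost, since an enormous number of matrices fit even a known plaintext-ciphertext pair. We ask whether a receiver needs the seed at all, and show that one suitably structured plaintext is enough to dispense with it.

Let the register have $B$ bits, fix $d\ge2$ and put $N=\sum_{i\le d}\binom Bi$. Suppose that the parities of an *unknown* plaintext lie in a known space of dimension at most $(1/8-o(1))N$, as for a burst of that length at any position. Then the $d+1$ lowest bits of $N$ measurements yield the seed in polynomial time, up to an unavoidable shift. For each such plaintext this holds for almost all feedback polynomials and all seeds. At dimension $N$ the same bits can be independent of the seed, so the bound is optimal up to a factor of $8$. A second attack handles order $\sqrt N$ samples at arbitrary positions when $d$ is even. We also bound the key lifetime under known-plaintext attacks for every generator of low algebraic degree, even when measurements are truncated.

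## I. Introduction

This paper concerns the use of Compressed Sensing (CS) as a lightweight cipher. A plaintext $x\in\mathbb Z^n$ is mapped to a ciphertext $y=Ax$, where $A\in\{-1,1\}^{m\times n}$, $m<n$, is expanded from a secret seed and used once.

Cambareri, Mangia, Pareschi, Rovatti and Setti [1] analysed Known-Plaintext Attacks (KPAs) on this scheme. Their motivating example is a matrix filled by a maximal-length shift register, whose key would follow from a few exposed entries. They count the rows compatible with a pair $(x,y)$, find about $10^{1229}$ for a small image block, and infer that the entries stay hidden.

That count treats the rows as unrelated, whereas all of them come from one register. We therefore ask: *is the seed needed to decode at all, or can the structure that makes a signal compressible take its place?*

With a known plaintext, a parity argument already gives the seed. The real difficulty is the Ciphertext-Only Attack (COA), in which both the matrix and the signal are unknown and there are fewer equations than samples. We give polynomial-time COAs that use a single ciphertext. In the main one, the number of measurements can be a constant multiple of the dimension of the signal model, as it is for linear decoding with the key.

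Section II fixes the model. Section III treats KPAs, and Section IV presents the COAs with a converse. Section V evaluates the bounds. All proofs are in the Appendices.

### A. Relation to Prior Work

Ciphertext-only analyses of one-time CS have concentrated on statistical leakage, chiefly of the signal energy [2]–[5]. A *chosen* superincreasing plaintext reveals an antipodal matrix [6], [7], but requires words of about $n$ bits. We know of no earlier polynomial-time key recovery from ciphertext alone.

The closest cryptographic object is the knapsack generator, whose low output bits have long been known to have small linear complexity [8]. Proposition 1 is an elementary use of that fact. Published attacks on its truncated output assume or guess the register state [9]–[11]. Lattice attacks on hidden subset sums [12] need word lengths that grow with the number of weights. Ours need only a few bits per measurement.

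Extracting spectral coefficients of a register is standard in algebraic cryptanalysis [13], [14], and Theorem 1 combines linearisation with a mistake-bound argument as in [15]. In our COAs the coefficients are multiplied by unknown functions of the plaintext, and form a Reed–Muller syndrome of some degree $d$. The decoders of [16], [17] locate at most order $B^{\lfloor(d-1)/2\rfloor}$ errors from such a syndrome. By using the register's structure we reach order $B^{\lfloor d/2\rfloor}$ for arbitrary positions in the block, and order $B^d$ for bursts.

Our main algorithm lifts to a tensor square, a method analysed in [18] for generic real or complex subspaces. Here the subspace and the signal are arbitrary, so a different rank argument is required. It counts ties between valuations, in the spirit of tropical Schwartz–Zippel bounds [19]. The second algorithm uses shift invariance, as ESPRIT does [20].

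## II. Compressed Sensing with Shift-Register Matrices

### A. A Brief Review of the Scheme

Let $f$ be a primitive binary polynomial of degree $B$, with root $\alpha\in F=\mathbb F_{2^B}$. The register outputs $s_i=\operatorname{Tr}(\beta\alpha^i)$, where $\beta\in F\setminus\{0\}$ is its state at the start of the block. We call $\beta$ the seed, since it determines all past and future matrices.

Filling $A$ by rows and putting $\gamma=\alpha^n$ gives
$$
y_j=\sum_{l=0}^{n-1}x_l(-1)^{\operatorname{Tr}(\beta\alpha^l\gamma^j)},\qquad 0\le j<m. \tag{1}
$$
We assume $\gcd(n,2^B-1)=1$, as when $n$ is a power of two. Thus $\gamma$ is also primitive. The eavesdropper, Eve, knows $f$ unless stated otherwise.

### B. Signal Models and Assumptions

As in [1], plaintexts are integer vectors and ciphertexts are stored without loss. The *parity polynomial* of $x$ is
$$
X(z)=\sum_l(x_l\bmod 2)z^l=z^{l_0}X_0(z)\in\mathbb F_2[z],\qquad X_0(0)=1.
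$$
We assume $X\ne0$, since Eve can try each possible common power of two and divide it out of $y$.

**Definition 1.** An attack *synchronises* if it outputs $\omega=\beta\alpha^{l_0}$.

The seed is then one of the $n$ values $\omega\alpha^{-l}$, $0\le l<n$. Some such ambiguity is unavoidable. If $x_{n-1}=0$, delaying $x$ by one place and dividing $\beta$ by $\alpha$ leaves (1) unchanged.

The *weight* of a non-negative integer is the number of its binary ones. We write
$$
N(B,d)=\sum_{i\le d}\binom Bi,\qquad \varepsilon_b=\frac{2^b}{\varphi(2^B-1)},
$$
where $\varphi$ is Euler's function. Since $\varphi(2^B-1)\ge(2^B-1)/B$, we have $\varepsilon_b\le 2B\,2^{b-B}$.

## III. Known-Plaintext Attacks

**Proposition 1 (One known pair).** *If $m\ge B$ and $f\nmid X$, then $x$ and $y_0,\dots,y_{B-1}$ modulo $4$ give $\beta$ in polynomial time. If $m\ge2B$, Eve need not know $f$. For independent equiprobable parities, $f\mid X$ has probability $2^{-B}$.*

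Eve thus needs no more measurements than she would need bits of the exposed register. Two natural repairs are to use a nonlinear generator and to discard the lowest bits of $y$. The next result covers both.

**Theorem 1 (Key lifetime).** *Let every entry of every encoding matrix be $(-1)^s$, with $s$ a known polynomial of degree at most $d$ in $B$ key bits. Let all plaintext entries be independent and uniform on $\{\pm1,\dots,\pm L\}$, where $2^{q+1}\mid L$. Suppose Eve sees each plaintext, and its ciphertext with the $q$ lowest bits removed.*

*There is an algorithm that, before each pair, either announces its encoding matrix correctly or abstains. Its expected total number of abstentions is at most $2N(B,2^qd)$. Its time per pair is polynomial in $n$, $\log L$ and $N(B,2^qd)$.*

This includes the two-class scheme of [1] whenever the indicators of its sign flips also have low degree in the keys.

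## IV. Ciphertext-Only Attacks

### A. What the Lowest Bits Reveal

**Proposition 2 (Power sums).** *Let $d<B$ and $m\ge N(B,d)$. From the first $N(B,d)$ measurements modulo $2^{d+1}$, Eve can compute in polynomial time*
$$
T_e=\beta^eX(\alpha^e)=\omega^eX_0(\alpha^e) \tag{2}
$$
*for any $e$ of weight at most $d$.*

Neither factor of (2) is known. The attacks below separate them.

### B. Plaintexts with a Subspace Model

**Definition 2.** A *$(k,\lambda)$-model* for $x$ is a $k$-dimensional space $\mathcal C$ of binary polynomials of degree less than $\lambda\le n$ that contains $z^aX_0$ for some $a\ge0$.

One model serves all bursts of $k$ samples, whatever their position and amplitudes. The same is true of a $k$-pixel patch of given shape on a zero background, and of the integer combinations of $k$ known integer waveforms.

**Theorem 2 (COA with a subspace model).** *Let $17\le b\le B$ and $2\le d\le b/2$, and suppose*
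$$
m\ge N(B,d),\qquad k\le\frac18\binom bd .
$$
*There is a deterministic algorithm, running in time polynomial in $n$, with the following property. For every plaintext and every $(k,\lambda)$-model $\mathcal C$ for it, and for all but a fraction $4k^2\lambda\varepsilon_b$ of the primitive polynomials $f$, it synchronises from $\mathcal C$ and $y\bmod 2^{d+1}$, whatever the seed.*

The algorithm exploits the fact that $T_eT_{e'}$ depends on the seed only through $\omega^{e+e'}$. Let $E$ be the set of integers below $2^b$ of weight exactly $d$, and let $C_1,\dots,C_k$ be a basis of $\mathcal C$.

1. Find a nonzero $Y(z,w)=\sum_{h,h'}Y_{hh'}C_h(z)C_{h'}(w)$ over $F$ that satisfies the linear equations
$$
T_{e_3}T_{e_4}Y(\alpha^{e_1},\alpha^{e_2})=T_{e_1}T_{e_2}Y(\alpha^{e_3},\alpha^{e_4}) \tag{3}
$$
for all $e_1,\dots,e_4\in E$ with $e_1+e_2=e_3+e_4$.
2. Take the coefficient of the lowest power of $w$ in $Y$, and divide it by its lowest term in $z$. Call the result $\hat X_0$.
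3. Output $T_1/\hat X_0(\alpha)$.

The substance of the proof is that (3) has no spurious solutions.

For the asymptotic form, fix $d$, let $\log n=o(B)$ and choose $b=B-\lceil\sqrt{B\log_2n}\rceil$. The exceptional fraction then tends to zero, and the admissible dimension is
$$
k\le\left(\tfrac18-o(1)\right)N(B,d). \tag{4}
$$
With $d=2$, three bits from each of about $B^2/2$ measurements suffice for bursts of about $B^2/16$ samples.

A nonlinear output filter need not help. Suppose $s_i=g(\beta\alpha^i)$, where $g(u)=\sum_eg_eu^e$ is a known Boolean function of degree at most $d$. Then
$$
\tfrac12(y_0-y_j)\bmod 2=\sum_eg_eT_e(\gamma^{je}-1),
$$
and a Vandermonde system of order $N(B,d)$ gives every $g_eT_e$ with $e\neq0$. Hence Theorem 2 also holds for each such filter with $g_e\ne0$ on $E\cup\{1\}$.

### C. Plaintexts with Unknown Support

**Definition 3.** A plaintext is a *$(c,\ell)$-pulse train*, $\ell\le n$, if its odd entries fall into at most $c$ successive groups such that each group lies within $\ell$ consecutive positions, and entries of different groups are at distance at least $\ell$.

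Every vector with at most $c$ nonzero entries is a $(c,1)$-pulse train.

**Theorem 3 (COA with unknown support).** *Let $r,r'\ge1$, $d=r+r'<B$ and $1\le b\le B$, and suppose*
$$
m\ge N(B,d),\qquad 2c\le N(b,r),\qquad 2c(2\ell-1)\le N(b,r').
$$
*There is a deterministic algorithm, running in time polynomial in $n$, with the following property. For every $(c,\ell)$-pulse train, and for all but a fraction $36c\ell n^2\varepsilon_b$ of the primitive polynomials $f$, it synchronises from $y\bmod2^{d+1}$, whatever the seed.*

With $\ell=1$ and fixed $r=r'$, the previous choice of $b$ permits order $\sqrt{N(B,d)}$ odd entries at arbitrary positions.

Multiplying $T_e$ by $1+\alpha^e$ replaces $X$ by $(1+z)X$. Theorem 3 therefore also covers piecewise-constant plaintexts with at most $c-2$ jumps, with $\ell=1$ and with $n+1$ in place of $n$ in the exceptional fraction.

### D. A Converse

**Theorem 4 (Limit of attacks on the lowest bits).** *Suppose that $N(B,d)$ consecutive plaintext entries are independent and uniform modulo $2^{d+1}$, and independent of the other entries. Then the distribution of $y\bmod2^{d+1}$ is the same for every seed, for every $f$ and $m$.*

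A random burst of length $N(B,d)$ satisfies this hypothesis and has a model of that dimension. Any list of $n$ seeds computed from these bits contains a uniformly chosen true seed with probability at most $n/(2^B-1)$. Thus (4) is within a factor $8+o(1)$ of what an attacker reading the same bits could achieve with unlimited computation.

## V. Numerical Examples

The figures below are evaluations of the proved bounds, not simulations. We use $B=61$ and $B=127$, for which $2^B-1$ is prime.

### A. Known Image Blocks

For $n=4096$ and $L=128$, the key lifetime estimated in [1] is $1.25\cdot10^{1225}$ attack opportunities. With a 127-bit register, Proposition 1 recovers the key from 127 measurements of the first pair, except with probability $2^{-127}$. If two bits of each measurement are discarded, Theorem 1 bounds the expected number of unpredicted matrices by $2N(127,4)<2.2\cdot10^7$.

### B. Unknown Bursts, Patches and Pulses

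| Plaintext | Theorem | $B$ | $n$ | $d$ | $b$ | Measurements used | Exceptional fraction |
|---|---|---|---|---|---|---|---|
| Burst of 64 samples | 2 | 61 | $2^{12}$ | 2 | 33 | 1,892 | $<2^{-7}$ |
| $19\times20$ patch | 2 | 127 | $2^{14}$ | 2 | 80 | 8,129 | $<2^{-13}$ |
| $72\times72$ patch | 2 | 127 | $2^{20}$ | 3 | 64 | 341,504 | $<2^{-16}$ |
| 38 samples anywhere | 3 | 127 | $2^{14}$ | 2 | 75 | 8,129 | $<2^{-13}$ |
| 30 pulses of length 15 | 3 | 127 | $2^{20}$ | 3 | 59 | 341,504 | $<2^{-14}$ |

Every row uses fewer than $n/2$ measurements. The first fits the dimensions $n=4096$, $m=2048$ of the image experiment in [1], and its system (3) has 4096 unknowns. The third has about $2.7\cdot10^7$ unknowns and is mainly of theoretical interest.

## VI. Conclusion

The solution counts of [1] do not protect a shift-register key. One known pair reveals it, and so, up to a shift, does one ciphertext of a suitably structured unknown signal. All other blocks under that key are then exposed, whatever their sparsity basis. For subspace models, the dimension our attack tolerates is optimal up to a constant among attacks on the same bits.

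The COAs require exact low-order bits, structured plaintext parities and $m\ge N(B,2)$. They are guaranteed for most feedback polynomials rather than for a specified one. None of our attacks covers independent random sign flips or a cryptographically strong generator. The best constant in (4), and the tolerable sparsity for arbitrary supports, remain open.

## Appendix A: Proofs on Known-Plaintext Attacks

**Proof of Proposition 1.** By (1),
$$
\tfrac12\Big(\sum_lx_l-y_j\Big)\bmod2=\operatorname{Tr}\big(\beta X(\alpha)\gamma^j\big).
$$
Since $1,\gamma,\dots,\gamma^{B-1}$ is a basis of $F$, the first $B$ values determine $\beta X(\alpha)$, and hence $\beta$.

If $f$ is unknown, the Berlekamp–Massey algorithm [21] obtains the minimal polynomial of $\gamma$ from $2B$ values. Then $\alpha=\gamma^{n'}$, where $nn'\equiv1\pmod{2^B-1}$. Finally, equiprobable parities make $X\bmod f$ uniform, because $n\ge B$. ∎

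**Proof of Theorem 1.** Bit $i$ of an integer $u$ means $\lfloor u/2^i\rfloor\bmod2$, which equals $\binom u{2^i}\bmod2$. For a row with entries $(-1)^{s_l}$, bit $0$ of the measurement does not depend on the key. Bit $i\ge1$ is
$$
\binom{\lfloor\frac12\sum_lx_l\rfloor-\sum_lx_ls_l}{2^{i-1}}\bmod2 .
$$
The binomial coefficient has degree at most $2^{i-1}$ in the $s_l$. It is integer-valued on binary inputs, so its multilinear expansion has integer coefficients. Bits $q$ and $q+1$ are therefore polynomials $Q_1,Q_2$ over $\mathbb F_2$ of degree at most $2^qd$ in the key. Eve finds them by interpolation on keys of weight at most $2^qd$.

Let $\kappa$ be the true key, and write $\tilde Q=Q+Q(\kappa)$. Eve maintains the span $\mathcal Z$ of all observed $\tilde Q_1,\tilde Q_2$. Every member vanishes at $\kappa$, and $\dim\mathcal Z\le N(B,2^qd)$. If each entry of the next matrix has $s\in\mathcal Z$ or $s+1\in\mathcal Z$, she knows that matrix. Otherwise she abstains.

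Suppose she abstains, and fix an entry $(j,l)$ with $\tilde s\notin\mathcal Z$. Partition the values of $x_l$ into pairs $\{a,a+2^q\}$. Condition on the past, on the pair and on the other plaintext entries.

Passing from $a$ to $a+2^q$ adds $2^q-2^{q+1}s$ to $y_j$. It therefore changes $(Q_1,Q_2)$ into $(Q_1+1,Q_2')$, where $Q_2'=Q_1+Q_2+s$. Since $\tilde Q_1+\tilde Q_2+\tilde Q_2'=\tilde s\notin\mathcal Z$, at least one of the two values enlarges $\mathcal Z$. Each abstention thus raises $\dim\mathcal Z$ with conditional probability at least $1/2$, and summing over time gives the bound. ∎

## Appendix B: Proofs on the Lowest Bits

Put $N=N(B,d)$ and $\chi_\theta(u)=(-1)^{\operatorname{Tr}(\theta u)}$. Fix a basis $\zeta_1,\dots,\zeta_B$ of $F$. Write $u=\sum_iu_i\zeta_i$ and $a_i(\theta)=\operatorname{Tr}(\theta\zeta_i)$, and regard $u_i,a_i$ as integers in $\{0,1\}$. For a set $I$, let $u_I$ and $a_I$ be the products over $i\in I$. Then
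$$
\chi_\theta(u)=\prod_i\big(1-2a_i(\theta)u_i\big)\equiv\sum_{|I|\le d}(-2)^{|I|}a_I(\theta)u_I\pmod{2^{d+1}}. \tag{5}
$$

**Proof of Proposition 2.** With $\mu_I=\sum_lx_la_I(\beta\alpha^l)$, equations (1) and (5) give
$$
y_j\equiv\sum_{|I|\le d}(-2)^{|I|}\mu_I\,u_I(\gamma^j)\pmod{2^{d+1}}.
$$
Let $U=(u_I(\gamma^j))$, with $j<N$ and $|I|\le d$. If $e$ has weight at most $d$, then $u^e$ is a product of at most $d$ maps that are linear over $\mathbb F_2$. It is therefore an $F$-linear combination of the $u_I$.

The column space of $U$ over $F$ thus contains $(\gamma^{je})_{j<N}$ for the $N$ exponents $e<2^B-1$ of weight at most $d$. These vectors form a nonsingular Vandermonde matrix. Hence $\det U$ is odd, and $U$ is invertible modulo $2^{d+1}$.

Eve obtains $2^{|I|}\mu_I\bmod2^{d+1}$, and so $\mu_I\bmod2$, for all $|I|\le d$. The $a_i(\theta)$ are linear coordinates of $\theta$, so $\theta^e$ is a computable $F$-linear combination of the $a_I(\theta)$ with $|I|\le d$. The same combination of the $\mu_I$ is $T_e$. ∎

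**Proof of Theorem 4.** Let $\mathcal M$ be the additive group generated by the functions $\chi_\theta\bmod2^{d+1}$, $\theta\ne0$. By (5) it is a subgroup of an abelian group with $N$ generators, so $\mathcal M/2\mathcal M$ has dimension at most $N$ over $\mathbb F_2$.

The substitution $u\mapsto\alpha u$ acts linearly on this quotient and permutes the $\chi_\theta$ in a single cycle. By the Cayley–Hamilton theorem, any $N$ consecutive members of the cycle span the quotient. Since $2^{d+1}\mathcal M=0$, they generate $\mathcal M$.

A combination of these generators with independent uniform coefficients is uniform on $\mathcal M$. Hence $\sum_lx_l\chi_{\beta\alpha^l}\bmod 2^{d+1}$ is uniform on $\mathcal M$ for every $\beta\neq0$. Its values at the fixed points $\gamma^j$ are the residues of $y$. ∎

## Appendix C: Proofs on the Subspace Attack

We first replace $\alpha$ by an indeterminate $\tau$. Let $K=\mathbb F_2((\tau))$ be the field of Laurent series, and let $\operatorname{val}$ denote the lowest exponent of $\tau$, with $\operatorname{val}0=\infty$. To return to $\alpha$ we use the following fact.

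**Lemma 1.** *A nonzero binary polynomial of degree at most $J2^b$ vanishes at $\alpha$ for at most a fraction $J\varepsilon_b$ of the primitive $f$.*

*Proof.* It has at most $J2^b/B$ irreducible factors of degree $B$, and there are $\varphi(2^B-1)/B$ primitive polynomials. ∎

Put $R=|E|=\binom bd$.

**Lemma 2.** $|E+E|\le R^2/4$.

*Proof.* Suppose $e,e'\in E$ differ in $2i$ binary positions. Redistributing these positions equally gives $\binom{2i}i$ ordered pairs with the same sum. There are $R$ pairs with $i=0$ and $Rd(b-d)$ with $i=1$. Summing, over all pairs, the reciprocal of the number of representations of their sum gives
$$
|E+E|\le\frac{R^2}6+\frac{5R}6+\frac{Rd(b-d)}3 .
$$
It suffices that $R\ge10+4d(b-d)$. For $d=2$ this reads $\binom b2\ge8b-6$, which holds for $b\ge17$. For $3\le d\le b/2$ it follows from $R\ge\binom b3\ge b^2+10$. ∎

For a finite-dimensional space $\mathcal S\subset\mathbb F_2[[z]]$, let $P(\mathcal S)$ be the set of lowest exponents of its nonzero members. Gaussian elimination shows that $|P(\mathcal S)|=\dim\mathcal S$. We write $K\mathcal S$ for its span over $K$.

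**Lemma 3.** *If $0\neq h=\sum_ih_iz^i\in K\mathcal S$ and $e>0$, every $i$ that minimises $\operatorname{val}h_i+ei$ belongs to $P(\mathcal S)$.*

*Proof.* Write $h=\sum_t\tau^th^{(t)}$ with $h^{(t)}\in\mathcal S$, and take $t=\operatorname{val}h_i$. Then $z^i$ occurs in $h^{(t)}$. A lower power of $z$ in $h^{(t)}$ would contradict minimality. ∎

**Lemma 4 (No spurious solutions).** *Let $k\le R/8$, let $Y=\sum Y_{hh'}C_h(z)C_{h'}(w)$ have coefficients in $K$, and put*
$$
G(z,w)=\frac{Y(z,w)}{X_0(z)X_0(w)} .
$$
*If $G(\tau^e,\tau^{e'})$ depends only on $e+e'$ for $e,e'\in E$, then $G=D(zw)$ for a polynomial $D$ over $K$.*

*Proof.* Since $X_0(0)=1$, we may expand $G=\sum G_{ij}z^iw^j$. The valuations of the $G_{ij}$ are bounded below, so the series converges at $(\tau^e,\tau^{e'})$ for $e,e'>0$.

Let $\mathcal C'=\mathcal C/X_0\subset\mathbb F_2[[z]]$ and $P=P(\mathcal C')$. Call the coefficient of $w^j$ *column $j$*, and that of $z^i$ *row $i$*. All rows and columns of $G$ lie in $K\mathcal C'$. Define
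$$
H=G-\sum_{p\in P}G_{pp}(zw)^p .
$$
Then $H(\tau^e,\tau^{e'})$ also depends only on $e+e'$. The rows and columns of $H$ lie in $K\mathcal S$, where $\mathcal S=\mathcal C'+\operatorname{span}\{z^p:p\in P\}$ has dimension at most $2k$.

Suppose $H\ne0$, and set
$$
\psi(e,e')=\min_{i,j}\big(\operatorname{val}H_{ij}+ei+e'j\big).
$$
Call $(e,e')\in E^2$ *simple* if the minimiser $(i,j)$ is unique. At a simple pair no cancellation is possible, so $\operatorname{val}H(\tau^e,\tau^{e'})=\psi(e,e')$.

*Step 1: fewer than $4kR$ pairs are not simple.* By Lemma 3, applied to a column and to a row, both coordinates of any minimiser lie in $P(\mathcal S)$.

Fix $e'$. Let $(i,j)$ minimise at $e$ and $(\tilde\imath,\tilde\jmath)$ at $\tilde e>e$. Adding the two minimality inequalities gives $\tilde\imath\le i$. Hence at most $2k-1$ values of $e$ have two minimisers with different first coordinates. The same argument applies to second coordinates with $e$ fixed. At most $2R(2k-1)$ pairs are therefore not simple.

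*Step 2: no minimiser is diagonal.* If $(p,p)$ were a minimiser, then $H_{pp}\neq0$, so $p\notin P$. Column $p$ of $H$ would then equal column $p$ of $G$, and lie in $K\mathcal C'$. Lemma 3 would give $p\in P$, a contradiction.

*Step 3: at most two simple pairs share a sum.* Suppose three do. Then $H$ has the same value at all three, and so does $\psi$. Let $(i,j)$ be the minimiser at the middle pair.

Along the line of constant sum, the affine function $\operatorname{val}H_{ij}+ei+e'j$ has slope $i-j$, which is nonzero by Step 2. It is therefore strictly smaller at one of the outer pairs than at the middle one. It bounds $\psi$ from above, with equality at the middle pair, so $\psi$ is also strictly smaller there. This is a contradiction.

Steps 1 and 3 and Lemma 2 now give
$$
R^2<4kR+2|E+E|\le\tfrac12R^2+\tfrac12R^2,
$$
which is impossible. Hence $H=0$. ∎

**Proof of Theorem 2.** Substitute (2) into (3) and divide by $\omega^{e_1+e_2}$. The seed disappears, leaving a system with matrix $M(\alpha)$. Here $M(\tau)$ has $k^2$ columns, and its entries are binary polynomials of degree less than $4\lambda2^b$.

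Let $\mathcal N$ be the space of binary polynomials in $\mathcal C\otimes\mathcal C$ of the form $X_0(z)X_0(w)D(zw)$. It is nonzero by Definition 2. Its members solve the system both at $\tau$ and at $\alpha$.

By Lemma 4, every solution over $K$ has this form with $D$ over $K$. Taking the coefficient of each power of $\tau$ shows that $\ker M(\tau)=K\mathcal N$. Hence $M(\tau)$ has a nonzero minor $\Delta(\tau)$ of order $k^2-\dim\mathcal N\le k^2-1$, where a minor of order zero is $1$.

The polynomial $\Delta X_0$ has degree at most $4k^2\lambda2^b$ and does not depend on $f$ or $\beta$. By Lemma 1 it is nonzero at $\alpha$ outside the stated fraction of $f$. In that case $\ker M(\alpha)=F\mathcal N$, by comparison of dimensions.

Step 1 of the algorithm therefore returns $X_0(z)X_0(w)D(zw)$ with $D\ne0$. If $D_pu^p$ is the lowest term of $D(u)$, then $w^p$ is the lowest power of $w$, and its coefficient is $D_pz^pX_0(z)$. Step 2 returns $X_0$, and Step 3 returns $\omega$.

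The system has $k^2$ unknowns and at most $R^3$ equations. Since $k,R,B\le m<n$, the running time is polynomial in $n$. ∎

## Appendix D: Proofs on the Attack with Unknown Support

**Lemma 5.** *Let $\xi_p\in\mathbb F_2^\ell$ be indexed by a finite set $P$ of non-negative integers. Suppose $P$ splits into at most $\rho$ successive groups, within each of which the $\xi_p$ are linearly independent. Then, for any set $E^*$ of at least $\rho$ non-negative integers, the vectors $(\tau^{ep}\xi_p)_{e\in E^*}$, $p\in P$, are linearly independent over $K$.*

*Proof.* Separate the groups by at most $\rho-1$ half-integers. Suppose that $\sum_p\phi_p\tau^{ep}\xi_p=0$ for all $e\in E^*$, with $\phi\ne0$.

Let $P_e$ be the set of minimisers of $\operatorname{val}\phi_p+ep$. The terms of lowest order give $\sum_{p\in P_e}\xi_p=0$. Thus $P_e$ meets two groups, and $[\min P_e,\max P_e]$ contains a separator.

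For $e<\tilde e$, adding minimality inequalities gives $\max P_{\tilde e}\le\min P_e$. Different exponents therefore use different separators, which contradicts $|E^*|\ge\rho$. ∎

**Proof of Theorem 3.** In this proof, let $E$ and $E'$ be the non-negative integers below $2^b$ of weight at most $r'$ and $r$, respectively. Put
$$
v_p=\big((\beta\alpha^p)^e\big)_{e\in E},\qquad \Theta=\operatorname{diag}(\alpha^e)_{e\in E},
$$
so that $\Theta v_p=v_{p+1}$.

*The algorithm.* Weight is subadditive, so Proposition 2 gives the vectors $t_{e'}=(T_{e+e'})_{e\in E}$ for $e'\in E'$. Eve computes
$$
V=\operatorname{span}\{\Theta^\delta t_{e'}:0\le\delta<\ell,\ e'\in E'\}.
$$
She finds the largest $\sigma\in[0,2n)$ with $V\cap\Theta^\sigma V\ne0$ and picks a nonzero $u$ in this intersection. She outputs $\alpha^{-\sigma}u_1/u_0$, where the subscripts are the exponents $1,0\in E$. All steps take time polynomial in $n$.

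*Identifying $V$.* Let $\bar x_l=x_l\bmod2$, extended by zero outside the block. Define
$$
\xi_p=(\bar x_{p-\delta})_{0\le\delta<\ell},\qquad P=\{p:\xi_p\ne0\}\subset[0,2n).
$$
Each window $\xi_p$ meets at most one pulse. A pulse with first and last odd entries $a$ and $a'$ contributes the interval $[a,a'+\ell-1]$ to $P$. Hence $|P|\le c(2\ell-1)$.

For $a\le p<a+\ell$, the last nonzero coordinate of $\xi_p$ is $p-a$. For $a+\ell\le p<a'+\ell$, the first nonzero coordinate is $p-a'$. Each of these two families is triangular, so Lemma 5 applies with $\rho=2c$ and $E^*=E'$.

The matrix $(\bar x_{p-\delta}\tau^{e'p})$, with rows $p$ and columns $(\delta,e')$, thus has a nonzero minor of order $|P|$. Its degree is at most $4c\ell n2^b$. Moreover,
$$
\Theta^\delta t_{e'}=\beta^{e'}\alpha^{-\delta e'}\sum_{p\in P}\bar x_{p-\delta}\alpha^{e'p}v_p .
$$
If that minor is nonzero at $\alpha$, it follows that $V=\operatorname{span}\{v_p:p\in P\}$.

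*Identifying the intersections.* For $0\le\sigma<2n$, the set $P\cup(P+\sigma)$ has at most $2c(2\ell-1)\le|E|$ elements, all below $4n$. Apply Lemma 5 to it with scalar vectors $\xi_p=1$ and singleton groups. This gives a nonzero minor of $(\tau^{ep})$ of order $|P\cup(P+\sigma)|$ and degree at most $16c\ell n2^b$.

If this minor is nonzero at $\alpha$, the corresponding $v_p$ are independent, and
$$
V\cap\Theta^\sigma V=\operatorname{span}\{v_p:p\in P\cap(P+\sigma)\}.
$$

The product of all these minors has degree at most $36c\ell n^22^b$ and does not depend on $f$ or $\beta$. By Lemma 1, none of them vanishes at $\alpha$ outside the stated fraction of $f$.

The largest admissible shift is then $\sigma=\max P-\min P$, and its intersection is the line spanned by $v_{\max P}$. Since $\min P=l_0$, the output is $\alpha^{-\sigma}\beta\alpha^{\max P}=\omega$. ∎
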